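\documentclass{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{One Noisy Worker Can Impersonate a Crowd:\\ Lowering the Noise Rate in Learning Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heinecke and Reyzin reduce the number of tasks needed to PAC learn from a noisy crowd by finding its best workers, and they assume that the final training step is efficient. We ask whether better or more numerous workers can \emph{make} that step efficient. For parities, the standard example of a class that noise makes hard, we show that a bounded crowd cannot. If parities are efficiently PAC learnable from even one fixed crowd of fallible workers, however accurate, then learning parity with noise (LPN) is solvable in polynomial time at every constant noise rate below $1/2$. The proof is a reduction that lowers the rate of classification noise exponentially in the degree of the new target. For intersections of parities, it shows that all fixed fallible crowds are equally useful when the number of parities is constant. If LPN is hard at every constant rate, it also determines the crowd size needed in general, including the leading constant. Extended to perfect workers, it gives a depth-three weak pseudorandom function from LPN at any noise rate $o(1)$.
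\end{abstract}

\section{Introduction and previous work}

\subsection{Overview}

In this paper, we study the running time of learning from a crowd in the model of Heinecke and Reyzin~\cite{HR19}, where every worker labels data under classification noise at an individual rate. Their algorithm identifies the most accurate workers, has them label a sample, and returns a hypothesis with the fewest disagreements. They assume that this hypothesis can be found efficiently. Better workers certainly save tasks, and it is natural to hope that they also remove the need for this assumption. Could a hundred workers, each wrong once in a million, efficiently teach a class that one mediocre worker cannot?

Parities are the natural test case. Without noise they are learned by Gaussian elimination. With one noisy worker and uniformly random points, learning them is the LPN problem. It is easy to make a worker noisier, so hardness at one rate gives hardness at all higher rates. Our question needs a reduction in the opposite direction.

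We give one. From $k$ labels of a parity by a worker with noise rate $\eta$, we produce one uniformly random point labeled according to a conjunction of $k$ parities, with noise rate below $(2-2\eta)^{-k}$. The new noise is exactly classification noise, so it is independent of the point. A worker this accurate can in turn impersonate a whole crowd. This has four consequences.
\begin{itemize}
\item If LPN is hard at \emph{some} constant rate, say $0.499$, then parities cannot be efficiently PAC learned, even weakly, from \emph{any} fixed crowd of fallible workers (Corollary~\ref{cor:bounded}).
\item If LPN is subexponentially hard at some constant rate, then parities on $d$ bits require $\Omega(\log d/\log\log d)$ workers of constant noise rate, while $O(\log d)$ suffice for constant error (Corollary~\ref{cor:growing}).
\item If LPN is hard at some constant rate, then learning intersections of parities to error $\epsilon$ takes $\Theta(\log(d/\epsilon))$ such workers (Theorem~\ref{thm:size}). Unconditionally, if one fallible crowd can teach intersections of any constant number of parities under the uniform distribution, then every fallible crowd can (Theorem~\ref{thm:equiv}).
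\item If $\eta=o(1)$, one noisy worker can even impersonate a perfect one, on a target computed by a polynomial-size circuit of depth three (Theorem~\ref{thm:perfect}).
\end{itemize}

\subsection{Previous work}

\paragraph{PAC learning from a crowd.}
Classification noise was introduced by Angluin and Laird~\cite{AL88}, and worker-specific noise by Dawid and Skene~\cite{DS79}. Heinecke and Reyzin~\cite{HR19} combine the two and bound the number of tasks. Awasthi~et~al.~\cite{ABHM17} and Zeng and Shen~\cite{ZS23} obtain efficient algorithms from noise-free learners. They draw on a large pool of workers, so that some points can receive logarithmically many labels. We ask what is possible when fewer workers see each point. Kalai and Servedio~\cite{KS05} show that, if one-way functions exist, black-box boosting cannot push the error below the noise rate. Our lower bounds concern specific natural classes and apply to all efficient algorithms.

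\paragraph{The noise rate in LPN.}
LPN was proposed as a hardness assumption by Blum~et~al.~\cite{BFKL93}. At constant noise, the best known algorithms take time $2^{O(\ell/\log\ell)}$ in dimension $\ell$~\cite{BKW03}. Hardness at low noise is treated as a separate and stronger assumption, as in the work of Alekhnovich~\cite{Ale03}. Reductions from worst-case decoding by code smoothing increase the noise~\cite{BLVW19,YZ21}, and Aggarwal~et~al.~\cite{AGNTV26} approach the low-noise regime through a computational form of smoothing. Those works end at uniformly random examples. We start from uniformly random examples at high noise and end at a structured distribution with low noise, which is what a PAC lower bound requires.

\paragraph{Transforming noisy examples.}
Blum and Kalai~\cite{BK98} make one-sided noise symmetric by flipping labels. Feldman~et~al.~\cite{FGKP09} reduce agnostic learning of parities to LPN by random projections, which we use in Theorem~\ref{thm:equiv}. Golowich~et~al.~\cite{GMR24} simulate dependent noise within small batches of equations. Multiplying noisy equations and linearizing is the idea behind the algorithm of Arora and Ge~\cite{AG11}. The points produced by our first step are noisy samples from a hidden subspace, a kind of distribution studied by Dodis~et~al.~\cite{DKL09}.

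\paragraph{Weak pseudorandom functions.}
Our hard target is a sum of conjunctions of many different widths. This shape comes from the variable-density candidate of Boyle~et~al.~\cite{BCGIKS20}, whose security rests on a new assumption. We replace their literals by secret parities and prove security from ordinary LPN. Other constant-depth candidates with parity gates appear in~\cite{ABGKR14,BCGIKS21}. From LPN, Yu and Steinberger~\cite{YS16} obtain pseudorandom functions of almost constant depth at low noise, and Ding~et~al.~\cite{DJK25} obtain weak pseudorandom functions in $\mathrm{NC}^1$.

\section{Model and preliminaries}\label{sec:model}

Labels lie in $\F_2=\{0,1\}$ and are added modulo $2$. Logarithms are base $2$ unless marked otherwise. A crowd is a set $W=\{w_1,\dots,w_n\}$ of workers. For a target concept $c$, worker $w_i$ mislabels a point $x$ with probability $\eta_i^+<1/2$ if $c(x)=1$ and with probability $\eta_i^-<1/2$ if $c(x)=0$, independently of the other workers. A worker has \emph{rate} $\eta$ if both probabilities equal $\eta$.

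\begin{definition}[Strength of a Crowd]
A crowd is \emph{fallible} if all $\eta_i^+$ and $\eta_i^-$ are positive. Its \emph{strength} is
\[
\Lambda(W)=\max\left\{\prod_{i=1}^n\frac{1-\eta_i^+}{\eta_i^-},\ \prod_{i=1}^n\frac{1-\eta_i^-}{\eta_i^+}\right\}.
\]
\end{definition}

The learner draws independent points from a distribution $\mathcal D$ and receives one label from \emph{every} worker on each. It may also know the noise rates. Our lower bounds therefore cover any method of selecting workers and assigning tasks. As in~\cite{AL88}, each draw carries new noise. The hard distributions below repeat a point with negligible probability, so the lower bounds also hold for the persistent noise of~\cite{HR19}.

To \emph{learn to error $\epsilon$} is to output, with probability at least $3/4$, a hypothesis $h$ with $\Pr_{x\sim\mathcal D}[h(x)\ne c(x)]\le\epsilon$. An efficient PAC learner does so for every $\mathcal D$, in time polynomial in the dimension and $1/\epsilon$. To \emph{predict with advantage $\alpha$} is to achieve $\Pr[h(x)=c(x)]\ge 1/2+\alpha$ for every target, where the probability is over both the run and $x\sim\mathcal D$. Learning to error $1/4$ gives advantage $1/16$. A \emph{weak} learner has inverse-polynomial advantage. Hypotheses are arbitrary circuits, and time bounds are enforced on all inputs.

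\begin{definition}[LPN \cite{BFKL93}]
In the problem $\LPN_{\ell,\eta}$, an algorithm draws independent samples $(a,\langle a,s\rangle+e)$, where $a\in\F_2^\ell$ is uniform and $e\sim\Ber(\eta)$. It \emph{solves} the problem if, for every $s\in\F_2^\ell$, it outputs $s$ with probability at least $2/3$.
\end{definition}

Throughout, $0<\eta<1/2$ and $\gamma=1-2\eta$. We call LPN \emph{hard at rate $\eta$} if no $\poly(\ell)$-time algorithm solves it. All noise rates are rational, and we suppress polynomial dependence on their bit lengths. We treat rational coin tosses and rejection sampling as exact, since cutting them off after polynomially many steps changes probabilities by an exponentially small amount. A \emph{uniform sample} is a uniform point with an independent uniform label.

We need two standard facts. The first says that one sufficiently accurate worker can stand in for a crowd. In differential privacy it is known as the dominance of randomized response~\cite{KOV15}.

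\begin{lemma}\label{lem:crowd}
Let $0<\mu<1/2$ and $\Lambda(W)\le(1-\mu)/\mu$. From the label of one worker of rate $\mu$ on a point, we can generate the labels of all of $W$ on that point in time $\poly(n,1/(1-2\mu))$.
\end{lemma}

\begin{proof}
Let $P_b$ be the distribution on $\{0,1\}^n$ of the crowd's answers when the true label is $b$. The ratio $P_{1-b}/P_b$ is largest at a unanimous answer, so it is at most $\Lambda(W)$. Hence
\[
Q_b=\frac{(1-\mu)P_b-\mu P_{1-b}}{1-2\mu}
\]
is a probability distribution. On seeing the label $z$, output a draw from $Q_z$. When the true label is $b$, the output has distribution $(1-\mu)Q_b+\mu Q_{1-b}=P_b$. To sample $Q_z$, draw $v\sim P_z$ and accept it with probability $1-\mu P_{1-z}(v)/((1-\mu)P_z(v))$. Each attempt succeeds with probability $(1-2\mu)/(1-\mu)$.
\end{proof}

The second fact is the reduction from search to decision~\cite{BFKL93,Reg09}.

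\begin{lemma}\label{lem:search}
Suppose a time-$\tau$ algorithm distinguishes $\LPN_{\ell,\eta}$ samples with a uniformly random secret from uniform samples, with advantage at least $\alpha$. Then $\LPN_{\ell,\eta}$ can be solved in time $\poly(\tau,\ell,1/\alpha)$.
\end{lemma}

\begin{proof}
To find $s_j$, draw $t\in\F_2^\ell$ uniformly. In each sample $(a,y)$, replace $a_j$ by a fresh random bit to obtain $a'$, and pass on $(a',y+\langle a',t\rangle)$. If $s_j=0$, these are LPN samples with the uniform secret $s+t$. If $s_j=1$, they are uniform samples. Using $O(\alpha^{-2}\log(2\ell))$ independent runs, estimate the acceptance probability to within $\alpha/5$ and compare it with a similar estimate on uniform samples. Hoeffding's inequality and a union bound over $j$ finish the proof.
\end{proof}

\subsection{Baseline approaches}\label{sec:baseline}

We first record the elementary upper bound. Consider parities on $\F_2^d$, or indicators of affine subspaces of $\F_2^d$. Given $m$ correct labels, output a consistent parity in the first case and the affine span of the positive points in the second. Among any $m+1$ points, at most $d+1$ lie outside the linear or affine span of the others. The expected error is therefore at most $(d+1)/(m+1)$, and $m=\lceil12(d+1)/\epsilon\rceil$ gives error at most $\epsilon$ with probability at least $11/12$.

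Now take $n$ workers of a fixed rate $\eta_0\in(0,1/2)$, let $\lambda=(1-\eta_0)/\eta_0$, and keep only the points on which all of them agree. Every point is kept with the same probability, which is at least $2^{-n}$, and a kept label is wrong with probability $1/(1+\lambda^n)$. If $\lambda^n\ge12m$, then all $m$ kept labels are correct with probability at least $11/12$. Thus
\begin{equation}\label{eq:baseline}
n=\log_\lambda(d/\epsilon)+O(1)
\end{equation}
workers suffice to learn either class in time $\poly(d,1/\epsilon)$.

There are two obvious attempts at a lower bound. The first is to assume that LPN is hard at rate $1/(1+\Lambda(W))$ and apply Lemma~\ref{lem:crowd}. This needs a stronger assumption for each added worker, and it says nothing about whether good crowds are more useful than poor ones. The second is to dilute high-noise LPN samples with correctly labeled copies of the zero vector. This lowers the average noise, but the errors stay concentrated on the informative points. The result is not classification noise, and a learner for our model owes us nothing on it. We need to lower the noise rate at every point equally.

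\section{Crowd simulation algorithm}

Our simulation has three steps. We first turn noisy equations into points that are unusually likely, or unusually unlikely, to satisfy a conjunction. We then choose a label and draw a point to suit it. Finally, we hide the conjunction in a sum of others, so that even a weak learner can be exploited.

\begin{algorithm}
\caption{Simulating a Crowd with One Worker (Informal)}
\textbf{Input}: uniform points labeled by one worker of rate $\eta$ according to a parity\\
\textbf{Output}: uniform points labeled by the crowd $W$ according to a low-degree polynomial\\
\nl mix $k$ labeled points by a random invertible matrix, either as they are or after flipping all $k$ labels\\
\nl draw a label $z$, and choose between the two versions from Step 1 with probabilities depending on $z$\\
\nl add further conjunctions with known secrets to $z$, and expand the result into the labels of $W$\\
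\end{algorithm}

Fix $K\ge1$. A point is a sequence $x=(x_1,\dots,x_K)$ of blocks $x_j=(a_j,b_j)\in\F_2^\ell\times\F_2$. For $1\le k\le K$ and $s\in\F_2^\ell$, define
\[
g_{k,s}(x)=\prod_{j=1}^k\bigl(1+b_j+\langle a_j,s\rangle\bigr).
\]
This depends only on the first $k$ blocks, which we also write as $(A,b)\in\F_2^{k\times\ell}\times\F_2^k$. It equals $1$ exactly when $b=As$, which happens on a $2^{-k}$ fraction of points. In the next two subsections, points have just these $k$ blocks.

\subsection{Mixing noisy equations}

For $p\in[0,1]$, let $D_p$ be the distribution that picks a uniform point of $g_{k,s}^{-1}(1)$ with probability $p$, and a uniform point of $g_{k,s}^{-1}(0)$ otherwise. Given $k$ samples, written as $(A,y)$, draw a uniformly random invertible matrix $M\in\F_2^{k\times k}$ and set
\[
x^+=(MA,\ My),\qquad x^-=(MA,\ M(y+\mathbf 1)),
\]
where $\mathbf 1$ is the all-ones vector. A new $M$ is drawn each time and is never revealed.

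\begin{lemma}\label{lem:mix}
If the inputs are $\LPN_{\ell,\eta}$ samples with secret $s$, then $x^+\sim D_{(1-\eta)^k}$ and $x^-\sim D_{\eta^k}$. If the inputs are uniform samples, then each of $x^+$ and $x^-$ is uniform.
\end{lemma}

\begin{proof}
Write $y=As+e$ and $B=MA$. For each fixed $(M,e)$ the matrix $B$ is uniform, so $B$ is independent of $(M,e)$. We have $x^+=(B,Bs+Me)$. With probability $(1-\eta)^k$ we have $e=0$, and then $x^+$ is uniform on $g_{k,s}^{-1}(1)$. For each fixed $e\ne0$, the vector $Me$ is uniform over the nonzero vectors, so $x^+$ is uniform on $g_{k,s}^{-1}(0)$. The same argument applies to $x^-$ with $e+\mathbf 1$ in place of $e$, and this vector is zero with probability $\eta^k$. The last claim holds because, for fixed $M$, both maps are bijections of the input.
\end{proof}

The mixing erases the number of wrong equations and retains only whether there was one. This is what makes the simulated noise independent of the point.

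\subsection{Simulating an accurate worker}

By choosing at random between $x^+$ and $x^-$, we can sample $D_p$ for any $p\in[\eta^k,(1-\eta)^k]$ without knowing $s$. This interval reaches exponentially far, in ratio, on both sides of the prior probability $2^{-k}$. It therefore contains the posterior probabilities that a very accurate worker would induce. Let
\[
\nu_k=(2-2\eta)^{-k}=(1+\gamma)^{-k}.
\]

\begin{theorem}\label{thm:worker}
Let $\mu\le1/2$ satisfy $\mu/(1-\mu)\ge\nu_k$, and let $\mu'=\mu+(1-2\mu)2^{-k}$. There is a $\poly(k,\ell)$-time procedure that maps $k$ samples to a pair $(x,z)$ such that:
\begin{enumerate}
\item[(a)] on $\LPN_{\ell,\eta}$ samples with secret $s$, the point $x$ is uniform and $z=g_{k,s}(x)+e$, where $e\sim\Ber(\mu)$ is independent of $x$;
\item[(b)] on uniform samples, the point $x$ is uniform and $z\sim\Ber(\mu')$ is independent of $x$.
\end{enumerate}
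\end{theorem}

\begin{proof}
Let $q=2^{-k}$. Under the distribution required in (a), we have $\Pr[z=1]=q(1-\mu)+(1-q)\mu=\mu'$. By Bayes' rule, the conditional distribution of $x$ given $z$ is $D_{p_z}$, where
\[
p_1=\frac{q(1-\mu)}{\mu'},\qquad p_0=\frac{q\mu}{1-\mu'}.
\]
Since $\mu\le\mu'\le1/2$, we have $p_0\le q\le p_1$, and
\[
p_1\le q\,\frac{1-\mu}{\mu}\le\frac q{\nu_k}=(1-\eta)^k,
\qquad
p_0\ge q\,\frac{\mu}{1-\mu}\ge q\nu_k=\frac1{(4(1-\eta))^k}\ge\eta^k.
\]
The last step uses $4\eta(1-\eta)\le1$.

The procedure draws $z\sim\Ber(\mu')$, independently of its input. It outputs $(x^+,z)$ with probability
\[
\frac{p_z-\eta^k}{(1-\eta)^k-\eta^k}\in[0,1],
\]
and $(x^-,z)$ otherwise. By Lemma~\ref{lem:mix}, the distribution of $x$ given $z$ is $D_{p_z}$ on LPN samples and is uniform on uniform samples. This proves both claims.
\end{proof}

\subsection{Making the target unpredictable}\label{sec:hybrid}

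A single conjunction is almost always $0$, so it is easy to predict. However, Theorem~\ref{thm:worker} says that a secret conjunction plus a little noise looks like slightly more noise. That larger amount of noise can hide another conjunction, and eventually a narrower one. We continue until the noise rate reaches $1/2$.

Let $r_k=\lceil3(1-\eta)^{-k}\rceil$. Let $k_1\ge k_2\ge\dots\ge k_T$ be the list in which each $k\in\{1,\dots,K\}$ appears $r_k$ times, so that
\begin{equation}\label{eq:T}
K\le T\le4K(1-\eta)^{-K}.
\end{equation}
For independent uniform secrets $s_1,\dots,s_T\in\F_2^\ell$, define
\begin{equation}\label{eq:F}
F(x)=\sum_{t=1}^T g_{k_t,s_t}(x),
\qquad\text{and let}\qquad
\mu_0=\frac1{1+(2-2\eta)^K}.
\end{equation}

\begin{theorem}\label{thm:pseudo}
Suppose a time-$\tau$ algorithm has advantage at least $\alpha$ in distinguishing uniform samples from samples $(x,F(x)+e)$, where $F$ is drawn once, and each sample has a uniform $x$ and an independent $e\sim\Ber(\mu_0)$. Then $\LPN_{\ell,\eta}$ can be solved in time $\poly(\tau,\ell,T,1/\alpha)$.
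\end{theorem}

\begin{proof}
Define $\mu_t=\mu_{t-1}+(1-2\mu_{t-1})2^{-k_t}$ for $1\le t\le T$. This sequence is nondecreasing and at most $1/2$. Since $k_T=1$, we have $\mu_T=1/2$. We first show that
\begin{equation}\label{eq:odds}
\frac{\mu_{t-1}}{1-\mu_{t-1}}\ge\nu_{k_t}\qquad\text{for all }t.
\end{equation}
By monotonicity, it is enough to check this at the first term of each width. For width $K$ it holds with equality.

Suppose it holds for width $k\ge2$, but that after all $r_k$ terms of this width the odds $\mu/(1-\mu)$ are still below $\nu_{k-1}$. Since $\nu_{k-1}\le1/(1+\gamma)$, throughout these steps we have $\mu<1/(2+\gamma)$, and hence $1-2\mu\ge\gamma/3$. The steps therefore increase $\mu$ by at least
\[
r_k\cdot\frac\gamma3\cdot2^{-k}\ \ge\ \gamma\nu_k\ =\ \nu_{k-1}-\nu_k .
\]
The function $\mu/(1-\mu)$ has derivative at least $1$, so the odds increase by at least as much and reach $\nu_{k-1}$. This contradiction proves Equation~\ref{eq:odds}.

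For $0\le t\le T$, let $H_t$ be the experiment that draws $s_{t+1},\dots,s_T$ once and then supplies independent samples
\[
\Bigl(x,\ \sum_{u>t}g_{k_u,s_u}(x)+e\Bigr),\qquad x\text{ uniform},\quad e\sim\Ber(\mu_t).
\]
Then $H_0$ supplies noisy samples of $F$, and $H_T$ supplies uniform samples.

We now build a distinguisher for LPN. It picks $t\in\{1,\dots,T\}$ uniformly and draws $s_{t+1},\dots,s_T$ itself. To produce a sample, it applies Theorem~\ref{thm:worker} with $k=k_t$ and $\mu=\mu_{t-1}$ to fresh input samples, which Equation~\ref{eq:odds} permits. It pads the resulting point $x$ with $K-k_t$ uniform blocks and adds $\sum_{u>t}g_{k_u,s_u}(x)$ to the label. It runs the given algorithm on these samples.

If the input is LPN with a uniform secret, that secret plays the role of $s_t$ and the experiment is exactly $H_{t-1}$. If the input is uniform, the experiment is exactly $H_t$. The differences in acceptance probability telescope over $t$, so the advantage is at least $\alpha/T$. Lemma~\ref{lem:search} completes the proof.
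\end{proof}

\subsection{Total running time}

We now combine the three steps. Let $\mathcal P_{\ell,K}$ be the class of functions of $x=(x_1,\dots,x_K)$ that are affine in each block when the other blocks are fixed. These are polynomials of degree at most $K$, and they include every $F$ from Equation~\ref{eq:F}.

\begin{theorem}\label{thm:main}
Let $W$ be a crowd of $n$ workers with $\Lambda(W)\le(2-2\eta)^K$. Suppose a time-$\tau$ algorithm predicts $\mathcal P_{\ell,K}$ with advantage $\alpha$ under the uniform distribution, using labels from $W$. Then $\LPN_{\ell,\eta}$ can be solved in time
\[
\poly\left(\tau,\ \ell,\ n,\ 2^K,\ \frac1\alpha,\ \frac1{1-2\eta}\right).
\]
\end{theorem}

\begin{proof}
We construct a distinguisher for Theorem~\ref{thm:pseudo}. Since $(1-\mu_0)/\mu_0=(2-2\eta)^K$, we can use Lemma~\ref{lem:crowd} to expand each label into labels from $W$. Here $1-2\mu_0\ge\gamma/(2+\gamma)\ge\gamma/3$. Run the learner to obtain $h$, take one more sample $(x,z)$, and accept if $h(x)=z$.

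On uniform samples, we accept with probability $1/2$. On noisy samples of $F$, the learner sees exactly the crowd $W$ labeling the target $F$, so we accept with probability at least $1/2+(1-2\mu_0)\alpha$. The advantage is at least $\gamma\alpha/3$. Apply Theorem~\ref{thm:pseudo}, noting that $T\le4K2^K$.
\end{proof}

To pass to parities, let
\[
\phi(x)=(1,x_1)\otimes\cdots\otimes(1,x_K)\in\F_2^d,\qquad d=(\ell+2)^K.
\]
The map $\phi$ is injective, and the members of $\mathcal P_{\ell,K}$ are exactly the parities of $\phi(x)$. A distribution-free learner for parities on $d$ bits is therefore a learner for $\mathcal P_{\ell,K}$.

\begin{corollary}\label{cor:bounded}
If parities are efficiently PAC learnable, even weakly, from some fixed fallible crowd, then $\LPN_{\ell,\eta}$ can be solved in time $\poly(\ell)$ for every constant $\eta<1/2$.
\end{corollary}

\begin{proof}
Choose a constant $K$ with $(2-2\eta)^K\ge\Lambda(W)$. Then $d=\poly(\ell)$, and Theorem~\ref{thm:main} applies.
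\end{proof}

\begin{corollary}\label{cor:growing}
Suppose that, for some constants $\eta<1/2$ and $\beta>0$, $\LPN_{\ell,\eta}$ cannot be solved in time $2^{O(\ell^\beta)}$. Let $\kappa=\frac\beta2\log(2-2\eta)$. Fix $\eta_0\in(0,1/2)$ and let $\lambda=(1-\eta_0)/\eta_0$. Then no $\poly(d)$-time algorithm weakly learns parities on $d$ bits, under every distribution, from at most
\[
\frac{\kappa\log_\lambda d}{\log\log d}
\]
workers of rate $\eta_0$.
\end{corollary}

\begin{proof}
For large $\ell$, take $K=\lceil\ell^\beta/\log\ell\rceil$ and $d=(\ell+2)^K$. Then $\ell^\beta\le\log d=O(\ell^\beta)$, so
\[
K=\frac{\log d}{\log(\ell+2)}\ge\frac{\log d}{2\log\ell}\ge\frac{\beta\log d}{2\log\log d}.
\]
The crowd has strength at most $d^{\kappa/\log\log d}\le(2-2\eta)^K$. By Theorem~\ref{thm:main}, a learner would solve LPN in time $\poly(d)=2^{O(\ell^\beta)}$.
\end{proof}

\subsection{Comparison to the baselines and to other work}

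The baseline lower bound needs LPN to be hard at rate $1/(1+\Lambda(W))$, which tends to zero as the crowd improves. Corollary~\ref{cor:bounded} handles all fixed crowds under one assumption, at a rate as close to $1/2$ as we like. To our knowledge it is new even for a crowd of one: a PAC learner for parities that tolerates classification noise at rate $10^{-6}$ would solve LPN at rate $0.499$. Corollary~\ref{cor:growing} matches Equation~\ref{eq:baseline}, for constant $\epsilon$, to within a factor $O(\log\log d)$. For the algorithm of~\cite{HR19}, these results mean that choosing the best workers in a fallible crowd saves tasks but cannot by itself justify the assumption of efficient training.

The results also apply to Reed--Muller codes. Adding one uniformly random polynomial of degree at most $K$ to all labels turns $F$ into a uniformly random such polynomial, and it leaves uniform samples uniform. So for constant $K$, a random degree-$K$ polynomial, evaluated at uniform points with noise rate $\mu_0<(2-2\eta)^{-K}$, cannot be efficiently told from random if LPN is hard at rate $\eta$.

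Two limitations should be kept in mind. The hard distribution for parities is that of $\phi(x)$, which is explicit and independent of the target but is not uniform on $\F_2^d$. We therefore do not show that ordinary low-noise LPN is as hard as high-noise LPN. We also leave open whether the factor $\log\log d$ can be removed.

\section{Variants and extensions}

Both limitations disappear for a slightly larger class. After showing this, we extend the simulation to perfect workers.

\subsection{Intersections of parities}

An intersection of $k$ parities is the indicator of the solutions to $k$ affine equations over $\F_2$. The function $g_{k,s}$ already has this form, so no linearization is needed and the dimension grows only to $k(\ell+1)$.

\begin{lemma}\label{lem:extract}
Let $\Lambda(W)\le(2-2\eta)^k$. Suppose a time-$\tau$ algorithm learns intersections of $k$ parities on $k(\ell+1)$ bits from $W$, under the uniform distribution, to error $2^{-k}/8$. Then $\LPN_{\ell,\eta}$ can be solved in time $\poly(\tau,\ell,n,2^k,1/\gamma)$.
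\end{lemma}

\begin{proof}
Use Theorem~\ref{thm:worker}(a) with $\mu/(1-\mu)=\nu_k$, followed by Lemma~\ref{lem:crowd}, to run the learner on the target $g_{k,s}$. With probability at least $3/4$ it returns $h$ with error at most $2^{-k}/8$. Suppose it does.

For uniform $A$, the expected number of $b\in\F_2^k$ with $h(A,b)\ne g_{k,s}(A,b)$ is at most $1/8$. Let $G(A)$ be the first $b$ with $h(A,b)=1$, or $0$ if there is none. Then $G(A)=As$ with probability at least $7/8$. Let $E_j$ be the matrix with a single $1$, in position $(1,j)$. Both $A$ and $A+E_j$ are uniform, so the first coordinate of $G(A)+G(A+E_j)$ equals $s_j$ with probability at least $3/4$. Taking majorities over $O(\log(2\ell))$ independent choices of $A$ recovers all of $s$ with probability at least $0.99$.
\end{proof}

\begin{theorem}\label{thm:size}
Fix $\eta_0\in(0,1/2)$ and let $\lambda=(1-\eta_0)/\eta_0$. Suppose LPN is hard at a constant rate $\eta$, and let $0<\theta<\log(2-2\eta)$. Then no $\poly(d,1/\epsilon)$-time algorithm learns intersections of parities on $d$ bits to error $\epsilon$, under the uniform distribution, from at most $\theta\log_\lambda(d/\epsilon)$ workers of rate $\eta_0$.
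\end{theorem}

\begin{proof}
Choose a constant $C$ with $C(\log(2-2\eta)-\theta)>1$. Set $k=\lceil C\log\ell\rceil$, $d=k(\ell+1)$ and $\epsilon=2^{-k}/8$. Since $\theta<1$, for large $\ell$ the crowd has strength at most
\[
(d/\epsilon)^\theta=(8k(\ell+1))^\theta\,2^{\theta k}\le\ell\,2^{\theta k}\le(2-2\eta)^k.
\]
All of $d$, $1/\epsilon$ and $2^k$ are polynomial in $\ell$. A learner would therefore solve LPN in polynomial time, by Lemma~\ref{lem:extract}.
\end{proof}

Together with Equation~\ref{eq:baseline}, this shows that the required crowd size is $\Theta(\log(d/\epsilon))$ if LPN is hard at some constant rate. If it is hard at every constant rate, then $\theta$ can be any number below $1$, and the leading constant in Equation~\ref{eq:baseline} is optimal. Workers of equal rate are interchangeable, so with an unlimited pool the same lower bound applies to the largest number of labels requested for one point.

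\subsection{Equivalence of all fixed crowds}

When the number of parities is constant, the reduction can be reversed.

\begin{theorem}\label{thm:equiv}
Call a fallible crowd \emph{sufficient} if, for every constant $k$, intersections of $k$ parities can be learned from it under the uniform distribution in time $\poly(d,1/\epsilon)$. The following are equivalent:
\begin{enumerate}
\item[(i)] some fallible crowd is sufficient;
\item[(ii)] LPN is solvable in polynomial time at every constant rate below $1/2$;
\item[(iii)] every nonempty fallible crowd is sufficient.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Lemma~\ref{lem:extract}, with a large constant $k$, shows that (i) implies (ii). To derive (iii) from (ii), we use one worker, with error probabilities $\eta^+$ and $\eta^-$, and the projection method of~\cite{FGKP09}.

Unless the target is constant, its positive set has the form $V=\{x:\langle u,x\rangle=b_u\text{ for all }u\in U\}$, where $U$ is a subspace of dimension $1\le j\le k$ and $b_u$ is linear in $u$. We try every value of $j$. Draw a uniform matrix $R\in\F_2^{d\times(j-1)}$. The map $u\mapsto R^{\top}u$ from $U$ to $\F_2^{j-1}$ is a uniformly random linear map, and it is onto with probability $\prod_{i=2}^j(1-2^{-i})\ge1/2$. In that case its kernel is $\{0,u\}$, where $u$ is uniform over $U\setminus\{0\}$.

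Replace each point $x$ by $x'=x+Rv$, with a fresh uniform $v$, and keep its label. The point $x'$ is uniform and independent of $v$. The functional $\langle\cdot,Rv\rangle$ on $U$ is uniform among the $2^{j-1}$ functionals that vanish at $u$. Hence $\Pr[x\in V\mid x']$ is $2^{1-j}$ if $\langle u,x'\rangle=b_u$, and is $0$ otherwise. In these two cases, the label is $1$ with respective probabilities
\[
p_1=\eta^-+2^{1-j}(1-\eta^+-\eta^-)\qquad\text{and}\qquad p_0=\eta^-<p_1.
\]
As in~\cite{BK98}, flip one of the two label values with a suitable constant probability, so that the new probabilities are distinct and sum to $1$. Up to complementing all labels, we now have LPN samples with secret $u$ and a constant noise rate below $1/2$. Run the algorithm from (ii) on both versions.

One such trial finds any given nonzero $u\in U$ with probability at least $2^{-j}/3$. After a constant number of trials, the list of outputs contains a basis of $U$ with probability at least $0.9$. The target is then among the constantly many functions that are either constant or defined by at most $k$ equations with left sides from the list. A candidate with error $\xi$ disagrees with the worker with probability at least $(1-2\max(\eta^+,\eta^-))\xi$ more than the target does. By Hoeffding's inequality, the candidate with the fewest disagreements on $O(1/\epsilon^2)$ new points has error at most $\epsilon$ with probability at least $0.9$.
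\end{proof}

\subsection{Perfect workers}

Heinecke and Reyzin also consider crowds that contain a perfect worker. Such a crowd can teach parities, so fallibility is necessary in Corollary~\ref{cor:bounded}. A perfect worker can nevertheless be impersonated on the target $F$. The size of $F$ grows like $(1-\eta)^{-K}$, while its noise rate falls like $(2-2\eta)^{-K}$. When $\eta$ is small, the noise becomes negligible while $F$ still has polynomial size.

A random function is \emph{weakly pseudorandom} if every polynomial-time algorithm has advantage $\ell^{-\omega(1)}$ in distinguishing its noise-free values at uniform points from uniform samples.

\begin{theorem}\label{thm:perfect}
Let $\eta=\eta(\ell)\to0$ be computable in time $\poly(\ell)$, and suppose that no polynomial-time algorithm solves $\LPN_{\ell,\eta}$ for infinitely many $\ell$. Let $K=\min\{\ell,\lceil(\log\ell)/\eta\rceil\}$. Then the function $F$ of Equation~\ref{eq:F} is weakly pseudorandom. For every choice of secrets, it is computed by a polynomial-size parity of conjunctions of parities.
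\end{theorem}

\begin{proof}
Since $1-\eta\ge4^{-\eta}$ on $[0,1/2]$, we have $(1-\eta)^{-K}\le4^{\eta K}\le2\ell^2$. Equation~\ref{eq:T} gives $T\le8\ell^3$, which proves the size bound.

For large $\ell$ we have $\eta\le1/4$, and $K=\omega(\log\ell)$, so $\mu_0\le(3/2)^{-K}=\ell^{-\omega(1)}$. Suppose an algorithm running in time $\tau=\poly(\ell)$ has advantage $\ell^{-C}$ on noise-free samples for infinitely many $\ell$. Noise of rate $\mu_0$ changes its input with probability at most $\tau\mu_0$. It therefore has advantage at least $\ell^{-C}/2$ on noisy samples for infinitely many $\ell$. Theorem~\ref{thm:pseudo} then solves LPN in polynomial time for those $\ell$, a contradiction.
\end{proof}

The labels of any crowd can be generated from correct labels. So under this assumption, no crowd of polynomial size, even one made entirely of perfect workers, allows efficient weak learning of these depth-three circuits under the uniform distribution.

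\end{document}
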